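\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\ltw}{\mathrm{ltw}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ex}{\mathbb{E}}

\title{Approximate MAP Estimation for Nonnegative Pairwise Potentials\\ on Graphs of Subexponential Local Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baker's technique rests on the fact that balls in a planar graph have small treewidth. Its usual extensions also need closure under minors, a drawing or a suitable layering. We show that a bound on the treewidth of balls is enough by itself, provided that it is subexponential in the radius. On every graph class with local treewidth $e^{o(r)}$, maximizing an energy with nonnegative pairwise potentials admits a deterministic efficient polynomial-time approximation scheme (EPTAS). So do weighted independent set, vertex cover and dominating set. The rate is best possible: for every $\delta>0$, MAX-CUT has no approximation scheme on graphs with local treewidth at most $e^{\delta r}$ unless P = NP. The main step is a structural theorem, proved with random walks. It says that the density of depth-$r$ minors and the order of depth-$r$ clique minors have the same exponential growth rate, up to an absolute constant factor.
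\end{abstract}

\section{Introduction}

\subsection{The Model}

A pairwise graphical model consists of a graph $G=(V,E)$, a set $[q]$ of $q\ge2$ labels, and rational potentials $\psi_i$ and $\psi_{ij}$ on the vertices and edges. A configuration $\sigma\in[q]^V$ has energy
\[
\mathcal E(\sigma)=\sum_{i\in V}\psi_i(\sigma_i)+\sum_{ij\in E}\psi_{ij}(\sigma_i,\sigma_j).
\]
For the distribution proportional to $e^{\mathcal E(\sigma)}$, maximum a posteriori (MAP) estimation is the problem of maximizing $\mathcal E$. As in Wang~\cite{wang}, the input also specifies coefficients with $\alpha_{ij}+\alpha_{ji}=1$, which define the functions $f_i=\psi_i+\sum_{j:\,ij\in E}\alpha_{ij}\psi_{ij}$. We call the instance \emph{nonnegative} if every $f_i$ is nonnegative on all configurations. Examples are weighted MAX 2-CSP, MAX-CUT, MAX-DICUT and maximizing agreements with $q$ clusters.

We ask on which graphs these problems can be approximated arbitrarily well. The \emph{local treewidth} $\ltw_G(r)$ is the largest treewidth of a subgraph induced by a ball of radius $r$. Earlier work gives several sufficient conditions.

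\smallskip\noindent\textbf{Minor-closed classes}:
Baker's technique~\cite{baker} was extended from planar graphs to minor-closed classes of bounded local treewidth by Eppstein~\cite{eppstein}, and later to all proper minor-closed classes~\cite{grohe,dhk}. Wang~\cite{wang} applied it to nonnegative instances; see also~\cite{flm}. His theorem is stated for bounded local treewidth, but its proof uses closure under minors. Some extra hypothesis is needed, since graphs of bounded degree have bounded local treewidth. Eppstein~\cite[Section 9]{eppstein} asked for natural classes of bounded local treewidth that are not minor-closed, and noted that Baker's technique could not then be applied.

\smallskip\noindent\textbf{Layerings and drawings}:
The technique does apply when a drawing with few crossings per edge~\cite{gb} or a layered tree decomposition of bounded width~\cite{dmw} is given. Both imply linear local treewidth~\cite{dew,dmw}. Thin systems of overlays~\cite{thin} and fractional treewidth-fragility~\cite{fragile,rwz} are more general. They describe the decomposition that the algorithm needs, which still has to be constructed for the class at hand.

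\smallskip\noindent\textbf{Separators}:
Polynomial local treewidth implies strongly sublinear separators, by~\cite{prs}. This gives approximation schemes for unweighted problems~\cite{hq}, and Baker-type decompositions when the degrees are bounded~\cite{fragile,thin}.

\smallskip\noindent\textbf{Low-diameter decompositions}:
Jung and Shah~\cite{js} used these for inference on minor-free graphs and graphs of low doubling dimension. Filtser et al.~\cite{padded} proved that graphs of treewidth $t$ have padding parameter $O(\log t)$. We observe in Section~\ref{sec:poly} that their theorem can be iterated when the local treewidth bound $h$ satisfies $\sum_j2^{-j}\log h(2^j)<\infty$. This sum already diverges for $h(r)=e^{r/\log r}$.

\subsection{Main Results}

An EPTAS is an approximation scheme whose running time is a function of the error $\epsilon$ times a fixed polynomial in the input size. Our first theorem assumes nothing about degrees, minors or embeddings. For fixed $q$ its algorithm is an EPTAS, and for unbounded $q$ it is a polynomial-time approximation scheme (PTAS).

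\begin{Thm}\label{thm:main}
Let $h(r)=e^{o(r)}$, and let $\mathcal C$ be the class of graphs $G$ with $\ltw_G(r)\le h(r)$ for all $r\ge1$.
\begin{enumerate}
\item For nonnegative instances on graphs in $\mathcal C$, a deterministic algorithm finds a configuration of energy at least $(1-\epsilon)\max\mathcal E$. Its running time is $q^{t}$ times a polynomial in the input size and $1/\epsilon$, where $t$ depends only on $h$ and $\epsilon$.
\item Maximum independent set, minimum vertex cover and minimum dominating set, with arbitrary nonnegative vertex weights, admit deterministic EPTASs on $\mathcal C$.
\end{enumerate}
\end{Thm}

Graphs that can be drawn on a fixed surface with boundedly many crossings per edge are covered, and the drawing is not needed. The proof also gives a version that includes $H$-minor-free graphs.

\begin{Cor}\label{cor:minor}
Let $h(r)=e^{o(r)}$ be integer-valued. Nonnegative instances admit a PTAS on graphs in which, for every $r\ge1$, no ball of radius $r$ contains a $K_{h(r)}$ minor.
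\end{Cor}

The difficulty is that the hypothesis sees only one ball at a time. It is not even evident that it bounds the average degree, because a graph of large degree can look like a tree up to any prescribed radius. Write $\omega_r(G)$ for the largest order of a clique that is a depth-$r$ minor of $G$, and $\nabla_r(G)$ for the largest density of a depth-$r$ minor (see Section~\ref{sec:prelim}). A shallow clique minor lies in a single ball, whereas a dense shallow minor need not.

\begin{Thm}\label{thm:structure}
There is an absolute constant $\kappa$ with the following property. Let $\delta>0$ and $r_0\ge1$. If a graph $G$ satisfies $\omega_r(G)\le e^{\delta r}$ for all $r\ge r_0$, then $\nabla_r(G)\le e^{\kappa\delta r}$ for all $r\ge\max\{r_0,1/\delta\}$.
\end{Thm}

Trivially $\omega_r\le2\nabla_r+1$. So on any class, $\omega_r$ is subexponential exactly when $\nabla_r$ is. Moreover, every class with $\omega_r\le2^{O(r)}$ has bounded expansion. No faster rate forces this. If $h\ge2$ and $\log h(r)/r\to\infty$, then for every $d$ the $d$-regular graphs of large enough girth have $\omega_r\le h(r)$ for all $r$. Indeed, $\omega_r\le2$ when the girth exceeds $6r+3$, and always $\omega_r\le d^{r+1}+1$.

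The closest earlier result is due to Dvo\v{r}\'ak and Norin~\cite{dn}, who showed that $\omega_r$ is polynomial exactly when $\nabla_r$ is. Montgomery~\cite{montgomery} found clique minors with $O(\log n)$ vertices in $n$-vertex graphs of large average degree. In Theorem~\ref{thm:structure} the depth has to be logarithmic in the order of the clique.

Next we show that Theorem~\ref{thm:main} fails at every exponential rate, and we determine the dependence on $\epsilon$ at polynomial rates.

\begin{Thm}\label{thm:tight}
\begin{enumerate}
\item For every $\delta>0$, MAX-CUT has no PTAS on graphs with $\ltw_G(r)\le e^{\delta r}$ for all $r\ge1$, unless P = NP.
\item Let $p\ge1$ and $\epsilon\le1/2$. If $h(r)=O(r^p)$, then Theorem~\ref{thm:main}(1) holds with $t=O((\epsilon^{-1}\log\epsilon^{-1})^p)$.
\item Let $p\ge1$. Under Gap-ETH, MAX-CUT on $n$-vertex graphs with $\ltw_G(r)\le r^p$ for all $r\ge1$ has no approximation scheme with running time $2^{o((\epsilon^{-1}\log\epsilon^{-1})^p)}n^{O(1)}$.
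\end{enumerate}
\end{Thm}

In particular, under Gap-ETH the factor $q^{O(1/\epsilon)}$ of~\cite{wang} cannot be kept even for linear local treewidth. Gap-ETH~\cite{dinur,mr} asserts that, for some constant gap, the gap version of 3SAT with $N$ variables and $O(N)$ clauses requires time $2^{\Omega(N)}$. Part (2) is proved in Section~\ref{sec:poly}.

\begin{proof}[Proof of (1) and (3)]
The linear-size reductions of~\cite{py} give constants $B\ge3$ and $\epsilon_1>0$ for which approximating MAX-CUT within $1-\epsilon_1$, on $N$-vertex graphs $G$ of maximum degree at most $B$, is NP-hard and requires time $2^{\Omega(N)}$ under Gap-ETH. For odd $\ell$, form $G_\ell$ by replacing every edge with a path of length $\ell$. The best extension of a cut of $G$ to $G_\ell$ adds exactly $(\ell-1)|E|$ to its value. The maximum cut of $G$ is at least $|E|/2$, so error $\epsilon=\epsilon_1/(2\ell)$ on $G_\ell$ gives error at most $\epsilon_1$ on $G$.

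A ball of radius $r<\ell$ in $G_\ell$ induces a tree. Any ball of radius $r$ contains at most $B^{r/\ell+1}$ original vertices, and deleting them leaves a forest. Hence
\[
\ltw_{G_\ell}(r)\le\min\{N+1,\;B^{r/\ell+2}\}.
\]
For (1), take a constant $\ell\ge3\delta^{-1}\ln B$. For (3), take the least odd $\ell\ge B^4$ with $(\frac12\ell\log_B\ell)^p\ge N+1$. The displayed bound is at most $B^2\sqrt\ell\le r$ for $\ell\le r\le\frac12\ell\log_B\ell$, and at most $N+1\le r^p$ for larger $r$. Finally, $N=\Theta((\epsilon^{-1}\log\epsilon^{-1})^p)$.
\end{proof}

\subsection{Content Organization}

Section~\ref{sec:prelim} fixes notation and lists the known results that we use. Section~\ref{sec:baker} derives the algorithms from one lemma on sparse cuts. Section~\ref{sec:decomp} proves Theorem~\ref{thm:structure} and then that lemma.

\section{Preliminaries}\label{sec:prelim}

\subsection{Balls and cuts}

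Graphs are finite and simple, and distances count edges. The ball of radius $r$ around $v$ is $N_r(v)$. A set is \emph{$R$-bounded} if it lies in a ball of radius $R$. Given positive edge weights $w$, let $\partial A$ be the set of edges leaving $A$, and let $\vol(A)$ be the sum of the weighted degrees in $A$. The \emph{lazy walk} stays put with probability $1/2$, and otherwise follows an incident edge chosen in proportion to its weight.

\begin{Lem}[Local Cheeger inequality; see~\cite{chung}]\label{lem:cheeger}
Suppose there are no isolated vertices and $w(\partial A)\ge\phi\,\vol(A)$ for all $A\subseteq U$. Then the transition matrix of the lazy walk, restricted to $U$, has all its eigenvalues in $[0,1-\phi^2/4]$.
\end{Lem}

\subsection{Treewidth}

For an $n$-vertex graph of treewidth $t$, a tree decomposition of width $2t+1$ can be found in time $2^{O(t)}n$~\cite{korhonen}. Standard dynamic programming then maximizes an energy with $q^{O(t)}n$ operations. It solves the three vertex problems with $2^{O(t)}n$ operations, also when only a given set of edges or vertices has to be covered or dominated.

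\begin{Thm}[\cite{padded}]\label{thm:padded}
For $t,R\ge1$, every graph of treewidth at most $t$ has a random partition into $R$-bounded sets that cuts each edge with probability $O(\log(t+1)/R)$.
\end{Thm}

\begin{Thm}[\cite{dhk}]\label{thm:dhk}
Fix a graph $H$. For each $k\ge1$, the edges of an $H$-minor-free graph can be split in polynomial time into $k+1$ classes such that deleting any one class leaves treewidth $O_H(k)$.
\end{Thm}

\subsection{Shallow minors}

The \emph{density} of a graph is $|E|/|V|$. A \emph{depth-$r$ minor} is a minor whose branch sets induce graphs of radius at most $r$. For $r,s\ge1$, a depth-$s$ minor of a depth-$r$ minor has depth at most $2rs+r+s\le4rs$. A depth-$r$ clique minor lies in a ball of radius $3r+1$, so
\begin{equation}\label{eq:omega}
\omega_r(G)\le\ltw_G(3r+1)+1 .
\end{equation}
A class has \emph{bounded expansion} if $\nabla_r$ is bounded on it for every $r$.

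\begin{Thm}[{\cite[Section 6]{fragile}}]\label{thm:small}
For every $\xi\in(0,1]$ there is an integer $D\ge1$ such that every $N$-vertex graph with at least $Dt^4N^{1+\xi}$ edges has $K_t$ as a depth-$D$ minor. Thus every $N$-vertex graph $F$ has density at most $D(\omega_D(F)+1)^4N^\xi$.
\end{Thm}

Given a linear order of $V$, let $W(u)$ be the set of vertices $v$ that are the least vertex of some $u$--$v$ path of length at most $2$.

\begin{Thm}[\cite{zhu,domination}]\label{thm:wcol}
On a class of bounded expansion, one can compute in polynomial time an order for which $\max_u|W(u)|$ is bounded by a constant depending only on the class.
\end{Thm}

\section{Baker's Technique without Layers}\label{sec:baker}

The next lemma takes the place of the breadth-first layering. It is proved in Section~\ref{sec:weighted}.

\begin{Lem}\label{lem:cut}
Let $\mathcal C$ be a class on which $\omega_r\le e^{o(r)}$, and let $\phi>0$. There is an $R=R(\phi)$ such that every nonempty subgraph of a graph in $\mathcal C$, with positive edge weights and no isolated vertices, has an $R$-bounded set $A$ with $w(\partial A)<\phi\,\vol(A)$.
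\end{Lem}

\begin{Lem}\label{lem:list}
Let $\mathcal C$ be as in Lemma~\ref{lem:cut}. Given $G\in\mathcal C$ and $\epsilon\in(0,1)$, one can compute in time polynomial in $|V|$ and $1/\epsilon$ a list of partitions of $V$ into $R(\epsilon/6)$-bounded sets, such that each edge is cut by at most an $\epsilon$ fraction of the partitions.
\end{Lem}

\begin{proof}
Put $\phi=\epsilon/6$ and fix positive edge weights. We remove parts one at a time. An isolated vertex is removed as a singleton. If there is none, we minimize $w(\partial A)-\phi\,\vol(A)$ in the remaining graph over the subsets of each ball, which is a minimum cut computation. We remove a set of negative value found at the smallest possible radius. This radius is at most $R(\phi)$. Each edge contributes to the volume of only one removed set, and at most twice. So the partition cuts weight at most $2\phi\,w(E)$.

Now use multiplicative weights. Assume $E\ne\emptyset$ and start from unit weights. For $M=\lceil(2\phi)^{-1}\log_2(2|E|)\rceil$ rounds, compute a partition and double the weights of the edges it cuts. The final total weight is at most $|E|(1+2\phi)^M\le2^{6\phi M}$. Hence no edge is cut more than $\epsilon M$ times.
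\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:omega}, Lemma~\ref{lem:list} applies to $\mathcal C$.

(1) Let $m_{ij}(a)$ be the minimum of $\alpha_{ij}\psi_{ij}$ over $\sigma_j$ when $\sigma_i=a$. Replace the potentials by
\[
\psi_i'(a)=\psi_i(a)+\sum_{j:\,ij\in E}m_{ij}(a),\qquad
\psi'_{ij}(a,b)=\psi_{ij}(a,b)-m_{ij}(a)-m_{ji}(b).
\]
The energy is unchanged and $\psi'_{ij}\ge0$. Also $\psi'_i(a)\ge0$, since it is the minimum of $f_i$ subject to $\sigma_i=a$.

For each partition in the list, delete the cut edges. The remaining graph has treewidth at most $h(R(\epsilon/6))$, and we maximize its energy exactly. On average over the list, an optimal configuration loses at most an $\epsilon$ fraction of its energy through the deletion. Restoring the edges cannot lower an energy. So the best configuration found has the required value, and $t=O(h(R(\epsilon/6)))$.

(2) By Theorem~\ref{thm:structure}, $\mathcal C$ has bounded expansion. Compute the order of Theorem~\ref{thm:wcol} and let $W=\max_u|W(u)|$. Apply Lemma~\ref{lem:list} with error $\epsilon/(2W)$, and let $R$ be the resulting radius. Let $\mu(v)$ be the least vertex of $N_1(v)$. From each partition $\mathcal P$ form $\mathcal P'=\{\mu^{-1}(A):A\in\mathcal P\}$.

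If $v\in N_1(u)$, then $\mu(v)\in W(u)$. Each vertex of $W(u)$ is separated from $u$ by at most an $\epsilon/W$ fraction of the partitions $\mathcal P$. Hence $N_1(u)$ meets on average at most $1+\epsilon$ parts of $\mathcal P'$. For $A\in\mathcal P'$, the closed neighborhood $N_1(A)$ is $(R+2)$-bounded and so has bounded treewidth.

For independent set, solve the problem on $\{u:N_1(u)\subseteq A\}$ for every $A\in\mathcal P'$ and take the union. Each vertex is excluded for at most an $\epsilon$ fraction of the partitions. For the other two problems, find for every $A$ a lightest subset of $N_1(A)$ that covers the edges meeting $A$, or that dominates $A$, and take the union. An optimal solution restricts to a feasible solution on every $N_1(A)$, and each vertex lies on average in at most $1+\epsilon$ of these sets. In all three cases the best partition gives relative error at most $\epsilon$.
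\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
Here $\omega_r<h(3r+1)$, so Lemma~\ref{lem:list} applies. Once the cut edges are deleted, the graph has no $K_{h(R)}$ minor, where $R=R(\epsilon/6)$. Apply Theorem~\ref{thm:dhk} with $k=\lceil1/\epsilon\rceil$ and try deleting each class. Every edge is now deleted in at most a $2\epsilon$ fraction of the trials, and we finish as in (1).
\end{proof}

\section{Graph Decompositions}\label{sec:decomp}

\subsection{Graphs without Small Dense Minors}

Let $C$ be a set of vertices and $u\notin C$. The \emph{$L$-projection} of $u$ onto $C$ consists of the vertices of $C$ that can be reached from $u$ by a walk of length at most $L$ with no earlier vertex in $C$. The first lemma is a form of the closure lemma of Drange et al.~\cite{drange}.

\begin{Lem}\label{lem:closure}
Let $t,L\ge1$ be integers and $X\subseteq V(H)$. Suppose every depth-$L$ minor of $H$ with at most $3|X|$ vertices has density at most $t$. Then there is a set $C\supseteq X$ with $|C|\le3tL|X|$ onto which all $L$-projections have size at most $4t^2L$.
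\end{Lem}

\begin{proof}
Assume $X\neq\emptyset$. We maintain disjoint blocks, initially the singletons of $X$. Suppose a vertex outside the blocks is joined to $2t$ different blocks by paths of length at most $L$ that meet the blocks only in their last vertices. Then the union of these $2t$ paths, without their last vertices, becomes a new block. It has radius at most $L$ and size at most $2tL$.

After $k$ steps the blocks form a depth-$L$ minor with $|X|+k$ vertices and at least $2tk$ edges. This is impossible for $k=|X|+1$, so the process stops within $|X|$ steps. Let $C$ be the union of the blocks. Every projection onto $C$ meets fewer than $2t$ blocks.
\end{proof}

The second lemma breaks up a measure by deleting few vertices. The idea of obtaining a minor from randomly sampled paths is from Biswal, Lee and Rao~\cite{blr}.

\begin{Lem}\label{lem:shatter}
Let $t,L\ge1$ be integers, $\eta\in(0,1]$, and $\nu$ a probability measure on $V(H)$. Suppose every depth-$L$ minor of $H$ with at most $18t/\eta$ vertices has density at most $t$. Then there is a set $S$ with $|S|\le(9tL/\eta)^6$ such that every ball of radius $L$ in $H-S$ has measure at most $\eta$.
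\end{Lem}

\begin{proof}
Put $M=\lceil8t/\eta\rceil$ and $\theta=\eta/(M^4(L+1))$, and start with $S=\emptyset$. In round $i$, if $H-S$ has a ball of radius $L$ and measure above $\eta$, let $T_i$ be its breadth-first tree. Add to $S$ all vertices whose subtrees in $T_i$ have measure at least $\theta$. There are at most $(L+1)/\theta$ of them. If fewer than $M$ rounds are performed, then $|S|\le M^5(L+1)^2/\eta\le(9tL/\eta)^6$ and we are done.

Suppose that $M$ rounds are performed. Sample $y_1,\dots,y_M$ independently from $\nu$. When $y_j\in T_i$, let $P_{ij}$ be the path in $T_i$ from $y_j$ to the root. The expected number of such pairs $(i,j)$ exceeds $\eta M^2$. So there are at least $\eta M^2/2$ of them with probability above $\eta/2$.

Let $i<i'$ and $j\ne j'$. No vertex of $P_{i'j'}$ was added to $S$ in round $i$. Given $y_{j'}$, each of these vertices therefore lies on $P_{ij}$ with probability below $\theta$. By a union bound, the following statement fails with probability at most $\eta/2$:
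\begin{equation}\label{eq:disjoint}
P_{ij}\cap P_{i'j'}=\emptyset\quad\text{whenever }i\ne i'\text{ and }j\ne j'.
\end{equation}
Fix an outcome with both properties. The pairs $(i,j)$ form a bipartite graph on $2M$ vertices with density at least $2t$. Repeatedly deleting vertices of degree at most $1$ gives a subgraph $F$ with minimum degree at least $2$ and density at least $2t$. Keep only the paths indexed by edges of $F$.

Let $A_i$ be the set of vertices that lie on $P_{ij}$ for at least two values of $j$. It is a subtree of $T_i$ containing the root. By~\eqref{eq:disjoint}, it avoids every $P_{i'j}$ with $i'\ne i$. In particular it contains no $y_j$ with $j\in V(F)$. So for each edge $ij$, the set $P_{ij}\setminus A_i$ is a path that starts at $y_j$ and ends next to $A_i$. Let $B_j=\bigcup_i(P_{ij}\setminus A_i)$. The sets $A_i$ avoid one another and all the $B_j$. The sets $B_j$ are pairwise disjoint, by~\eqref{eq:disjoint} and the definition of $A_i$. Thus $F$ is a depth-$L$ minor, a contradiction.
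\end{proof}

\subsection{Nearly Regular Graphs}

This subsection contains the main argument.

\begin{Prop}\label{prop:regular}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. If all degrees of a nonempty graph $H$ lie in $[d,d^{10}]$, then $\omega_s(H)>d^{cs}$ for some integer $s\ge1$.
\end{Prop}

The plan is to show that otherwise a random walk in $H$ keeps spreading out forever, which cannot happen in a finite graph. Attached to the midpoint of a typical walk is a small set that every other typical walk with the same ends must visit. Paying for the size of such a set at each of unboundedly many scales would lose too much. We instead use the set at one scale only to force a visit at half that scale, and pay at the smallest scale alone.

\begin{proof}
Set
\[
K=1000,\qquad m_0=K^2,\qquad \beta=\frac1{200K},\qquad \xi=K^{-4},\qquad \Delta=d^{10}.
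\]
Let $D$ be given by Theorem~\ref{thm:small} for this $\xi$, and let $c=\xi/(32DK)$. Suppose that $\omega_s(H)\le d^{cs}$ for all $s\ge1$. The estimates below hold, uniformly in $m\ge m_0$, once $d$ exceeds an absolute constant.

Let $P$ be the transition matrix of the simple random walk and $\pi$ its stationary distribution. Then $\pi(u)\le\Delta\pi(v)$ for all $u,v$, and a ball of radius $r$ has at most $\Delta^{r+1}$ vertices.

\medskip\noindent\textbf{Step 1: short walks.}
We claim that
\begin{equation}\label{eq:short}
P^b(u,v)\le\Delta\,d^{-b/3}\qquad(0\le b\le2K^3).
\end{equation}
The ball $N_{2K^3}(u)$ has at most $d^{30K^3}$ vertices. By Theorem~\ref{thm:small}, its subgraphs have density at most $D(d^{cD}+1)^4d^{0.03}\le d^{1/4}$. So its edges can be oriented with out-degrees at most $2d^{1/4}$. For a function $f$ supported on the ball,
\[
\sum_{xy\in E(H)}2|f(x)f(y)|\le\sum_{x\to y}\bigl(d^{3/8}f(x)^2+d^{-3/8}f(y)^2\bigr)\le3d^{-3/8}\sum_x\deg(x)f(x)^2 .
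\]
Hence the restriction of $P$ to the ball has norm at most $d^{-1/3}$ on $\ell^2(\pi)$. It follows that $P^b(u,v)\le\sqrt{\pi(v)/\pi(u)}\,d^{-b/3}$, which gives~\eqref{eq:short}.

\medskip\noindent\textbf{Step 2: the sets to be visited.}
For $m\ge m_0$ put $L_m=2Km$ and $t_m=\lceil16Dd^{2\xi m}\rceil$. Then $9t_mL_m\le d^{\beta m/10}$. A depth-$L_m$ minor $F$ of $H$ has $\omega_D(F)\le d^{4cDL_m}=d^{\xi m/4}$. If $F$ has at most $d^m$ vertices, Theorem~\ref{thm:small} bounds its density by $t_m$.

For each vertex $v$, apply Lemma~\ref{lem:shatter} with $\nu=P^m(v,\cdot)$ and $\eta=d^{-\beta m}$, and add $v$ to the resulting set. Call this set $S_m(v)$. It has at most $2d^{6.6\beta m}$ elements. Apply Lemma~\ref{lem:closure} to it to get $C_m(v)$. Both applications involve only minors with at most $d^m$ vertices. We obtain:
\begin{itemize}
\item[(a)] $v\in S_m(v)\subseteq C_m(v)$ and $|C_m(v)|\le d^{7\beta m}$;
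\item[(b)] every ball of radius $L_m$ in $H-S_m(v)$ has $P^m(v,\cdot)$-measure at most $d^{-\beta m}$;
\item[(c)] every $L_m$-projection onto $C_m(v)$ has size at most $d^{\beta m/5}$.
\end{itemize}
Consider a walk $x_0\dots x_m$ with $m\ge m_0$, and put $a=\lceil m/2\rceil$. Call it \emph{bad} if one of the following holds.
\begin{itemize}
\item[(B1)] Some $x_j$ with $j\le a$ is within distance $m/K$ of $C_m(x_m)$.
\item[(B2)] $m\ge2m_0$, $x_a\notin C_m(x_m)$, and the $L_m$-projection of $x_a$ onto $C_m(x_m)$ contains a vertex that is joined to $x_0$ by a walk of length at most $L_a$ in $H-S_a(x_a)$.
\item[(B3)] $x_m\in S_s(v)$ for some $m_0\le s\le m/K$ and some $v\in N_s(x_0)$.
\end{itemize}
A walk is \emph{good} if none of its contiguous subwalks, itself included, is bad. Let $g_n(y,z)$ be the probability that the $n$-step random walk from $y$ is good and ends at $z$.

\medskip\noindent\textbf{Step 3: good walks spread out.}
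We prove by induction on $n$ that
\begin{equation}\label{eq:spread}
g_n(y,z)\le\Delta\,d^{-n/4}\qquad\text{for all }y,z.
\end{equation}
For $n<2m_0$ this follows from~\eqref{eq:short}. Let $n\ge2m_0$, and fix a good walk $x_0\dots x_n$ from $y$ to $z$; if there is none, we are done. Let $x'_0\dots x'_n$ be any good walk from $y$ to $z$. For $m_0\le m\le n$, consider the statement
\[
I(m):\qquad x'_b\in S_m(x_m)\ \text{ for some } b\le\min\{n,Km\}.
\]
It holds for $m=n$, since $x'_n=x_n$.

Suppose that $I(m)$ holds with index $b$, where $m\ge2m_0$, and let $a=\lceil m/2\rceil$. The walk
\[
x_a,\;x_{a-1},\;\dots,\;x_0=x'_0,\;x'_1,\;\dots,\;x'_b
\]
has length at most $L_m$ and ends in $C_m(x_m)$. Since $x_0\dots x_m$ does not satisfy (B1), its first vertex in $C_m(x_m)$ is some $x'_e$ with $e\le b$. This vertex belongs to the $L_m$-projection of $x_a$. Now $e\le Km\le L_a$, and $x_0\dots x_m$ does not satisfy (B2). So $x'_{b'}\in S_a(x_a)$ for some $b'\le e$. If $b'>Ka$, then $x'_0\dots x'_{b'}$ satisfies (B3) with $s=a$ and $v=x_a$, although $x'$ is good. Hence $b'\le Ka$, and $I(a)$ holds.

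By repeated halving we reach $I(m)$ for some $m\in[m_0,2m_0)$ that depends only on $n$. The index $b$ in $I(m)$ exceeds $m/K$, because (B1) fails for $x_0\dots x_m$. The set $S_m(x_m)$ does not depend on $x'$, and $Km\le2K^3$. By~\eqref{eq:short}, (a) and the induction hypothesis,
\begin{align*}
g_n(y,z)&\le\sum_{m/K<b\le\min\{n,Km\}}\ \sum_{v\in S_m(x_m)}P^b(y,v)\,g_{n-b}(v,z)\\
&\le\Delta^2d^{7\beta m-n/4}\sum_{b>m/K}d^{-b/12}
\ \le\ \Delta d^{-n/4}\cdot2\Delta\,d^{7\beta m-m/(12K)} .
\end{align*}
Since $m\ge K^2$, the last factor is at most $2d^{10-48}<1$. This proves~\eqref{eq:spread}.

\medskip\noindent\textbf{Step 4: minimal bad walks are rare.}
A bad walk is \emph{minimal} if all its proper subwalks are good. Let $X_0\dots X_m$ be the stationary random walk, with $m\ge m_0$ and $a=\lceil m/2\rceil$. We bound the probability that it is a minimal bad walk of each type.

For (B1), let $Y(z)$ be the set of vertices within distance $m/K+1$ of $C_m(z)$. Then $|Y(z)|\le\Delta^2d^{7\beta m+m/100}$. As $X_1$ is adjacent to $X_0$, some $j$ with $1\le j\le a$ has $X_j\in Y(X_m)$, and $X_j\dots X_m$ is good. By~\eqref{eq:spread}, the probability is at most
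\[
\sum_{j=1}^a\sum_z\sum_{u\in Y(z)}\pi(u)\,g_{m-j}(u,z)\le m\Delta^4d^{7\beta m+m/100-(m-1)/8}\le d^{-m/10}.
\]

For (B2), condition on $X_a,\dots,X_m$. By reversibility, $X_0$ then has law $P^a(X_a,\cdot)$. By (b) and (c), the probability is at most $d^{\beta m/5-\beta a}\le d^{-0.3\beta m}$.

For (B3), the walk $X_0\dots X_{m-1}$ is good and ends at a neighbor of one of the sets $S_s(v)$ named in (B3). Given $X_0$, there are at most $m\Delta^2d^{7\beta m+m/100}$ such neighbors. By~\eqref{eq:spread}, the probability is again at most $d^{-m/10}$.

For large $d$, the three bounds add up to at most $200^{-m}$.

\medskip\noindent\textbf{Step 5: good walks are plentiful.}
Let $U$ be the set of vertices $u$ such that, for every $m\ge1$, the $m$-step walk from $u$ is a minimal bad walk with probability at most $16^{-m}$. By Markov's inequality, $\pi(U)\ge1-\sum_{m\ge1}(16/200)^m\ge7/8$. Therefore $\sum_{u,v\in U}\pi(u)P(u,v)\ge3/4$.

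While some $u\in U$ has $P(u,U)<1/4$, remove it from $U$. This lowers the last sum by less than $\pi(u)/2$. So the process ends with a nonempty set $U$ in which $P(u,U)\ge1/4$ for all $u\in U$.

We finish with a counting argument in the style of Rosenfeld~\cite{rosenfeld}. Fix $u_0\in U$, and let $p_n$ be the probability that the $n$-step walk from $u_0$ is good and stays in $U$. If one more step makes a good walk cease to be good, then the longer walk has a minimal bad suffix. By the Markov property,
\[
p_{n+1}\ge\frac{p_n}4-\sum_{m=1}^{n+1}16^{-m}p_{n+1-m}.
\]
If $p_j\ge p_{j-1}/8$ for all $1\le j\le n$, the sum is at most $p_n\sum_{m\ge1}16^{-m}8^{m-1}=p_n/8$. So $p_{n+1}\ge p_n/8$ for all $n$, by induction. Together with~\eqref{eq:spread} this gives
\[
8^{-n}\le p_n\le|V(H)|\,\Delta\,d^{-n/4}\qquad\text{for all }n,
\]
which is false for large $n$ when $d>8^4$.
\end{proof}

\subsection{Graphs with Arbitrary Degrees}

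To obtain a nearly regular graph, we pass to the depth at which the density grows fastest.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\kappa\ge8/c$ be a large constant, and suppose that the conclusion fails. Choose an integer $r\ge\max\{r_0,1/\delta\}$ that maximizes $r^{-1}\ln\nabla_r(G)$. The maximum exists because $G$ is finite. Put $\Lambda=\nabla_r(G)>e^{\kappa\delta r}\ge e^\kappa$. Let $F$ be a depth-$r$ minor with $N$ vertices and $\Lambda N$ edges. All subgraphs of $F$ have density at most $\Lambda$, and
\[
\nabla_1(F)\le\nabla_{4r}(G)\le\Lambda^4,\qquad
\omega_s(F)\le e^{4\delta rs}\le\Lambda^{4s/\kappa}\quad(s\ge1).
\]

Let $B$ be the set of vertices of $F$ with degree above $\Lambda^6$, so $|B|\le2N/\Lambda^5$. Let $A$ be the set of vertices outside $B$ with more than $\Lambda/8$ neighbors in $B$. Go through $A$, assigning to each vertex a pair of its neighbors in $B$ that has not been assigned before. This never fails, since otherwise $F$ contains a once-subdivided clique of order above $\Lambda/8>\omega_1(F)$. Contracting each vertex of $A$ into one member of its pair gives a depth-$1$ minor on $B$ with at least $|A|$ edges. Hence $|A|\le\Lambda^4|B|\le2N/\Lambda$.

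The number of edges that meet $B$ is therefore at most
\[
\Lambda(|A|+|B|)+\Lambda N/8\le4N+\Lambda N/8\le\Lambda N/2 .
\]
So $F-B$ has density at least $d=\Lambda/2$, and it has a subgraph $H$ with minimum degree at least $d$. The degrees of $H$ are at most $\Lambda^6\le d^{10}$, and $\omega_s(H)\le d^{8s/\kappa}\le d^{cs}$ for all $s\ge1$. For large $\kappa$ we have $d\ge d_0$, contradicting Proposition~\ref{prop:regular}.
\end{proof}

\subsection{Weighted Graphs}\label{sec:weighted}

It remains to turn a bound on $\nabla_r$ into a sparse cut for arbitrary edge weights.

\begin{Lem}\label{lem:weighted}
Let $G$ be a nonempty graph with positive edge weights and no isolated vertices. Let $k,t\ge1$ be integers with $\nabla_{4k}(G)\le t$, and put $\phi=7\sqrt{\ln(12kt)/k}$. Then some $4k$-bounded set $A$ has $w(\partial A)<\phi\,\vol(A)$.
\end{Lem}

\begin{proof}
Suppose not; then $\phi\le1$. Let $(X_s)_{s\in\mathbb Z}$ be the stationary lazy walk, with transition matrix $P$ and distribution $\pi(v)=\vol(\{v\})/\vol(V)$. Norms and inner products are taken in $\ell^2(\pi)$. A closed walk of length $2s\le8k$ at $v$ stays in $N_{4k}(v)$. So Lemma~\ref{lem:cheeger} gives
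\begin{equation}\label{eq:return}
P^{2s}(v,v)\le e^{-\phi^2s/2}\le\rho^2\qquad(k\le s\le4k),\qquad\text{where }\rho=(12kt)^{-12}.
\end{equation}

\medskip\noindent\textbf{Step 1: a likely pattern of weights.}
For $2k\le j\le4k$, let $\mathcal A_j$ be the event that $\pi(X_s)\le\pi(X_0)$ for $0\le s\le k$ and $\pi(X_j)\ge\pi(X_0)$. We show that $\Pr(\mathcal A_j)\ge1/(32k^2)$ for some $j$.

Consider the two sides $X_0,X_1,\dots,X_{2k}$ and $X_0,X_{-1},\dots,X_{-2k}$. Call a side \emph{late} if its maximum of $\pi$ is attained at an index of absolute value at least $k$. By time reversal, each side is late with probability at least $1/2$. Given $X_0$, the sides are independent and identically distributed. So both are late with probability at least $1/4$, by Jensen's inequality. By symmetry, with probability at least $1/8$ both are late and the negative side has the smaller or equal maximum.

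In that case there are $i\in[-2k,-k]$ and $i'\in[k,2k]$ with $\pi(X_s)\le\pi(X_i)\le\pi(X_{i'})$ for all $i\le s\le0$. There are at most $4k^2$ pairs $(i,i')$, so the claim follows by stationarity. Fix such a $j$.

\medskip\noindent\textbf{Step 2: sampling at each weight level.}
Put $T=16t^2k$ and $\theta=1/(1536k^3T)$. For every $\lambda\in2^{\mathbb Z}$ define a random function $Z_\lambda$ on $V$ as follows.
\begin{itemize}
\item If $\pi(v)\le\lambda/2$, then $Z_\lambda(v)=0$.
\item If $\lambda/2<\pi(v)\le\lambda/\theta$, then $Z_\lambda(v)$ is $1/\theta$ with probability $\theta$, and $0$ otherwise.
\item If $\pi(v)>\lambda/\theta$, then $Z_\lambda(v)=1$.
\end{itemize}
These choices are independent of one another and of the walk. Apply Lemma~\ref{lem:closure} with $L=4k$ to the support of $Z_\lambda$. We get a set $C_\lambda$ at most $T$ times as large, onto which all $4k$-projections have size at most $T$. Let $D_\lambda=\{v\in C_\lambda:\pi(v)\le\lambda\}$. Then
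\begin{equation}\label{eq:mass}
\Ex\sum_\lambda\pi(D_\lambda)\le T\sum_v\Bigl(\sum_{\lambda<\theta\pi(v)}\lambda+\theta\sum_{\lambda<2\pi(v)}\lambda\Bigr)\le6T\theta .
\end{equation}

Let $\lambda_0\in2^{\mathbb Z}$ satisfy $\lambda_0/2<\pi(X_0)\le\lambda_0$. On $\mathcal A_j$, the value $Z_{\lambda_0}(X_j)$ has mean $1$ given the walk. So
\[
\Pr(\mathcal A_j)=\Ex\bigl[\mathbf 1_{\mathcal A_j}Z_{\lambda_0}(X_j)\bigr].
\]
When the integrand is positive, $X_j\in C_{\lambda_0}$. We split the expectation according to the first time $s\ge0$ at which $X_s\in C_{\lambda_0}$.

\medskip\noindent\textbf{Step 3: early visits.}
If $s\le k$, then $X_s\in D_{\lambda_0}$. Write $\tilde Z_\lambda=Z_\lambda-\Ex Z_\lambda$. Since $\Ex Z_\lambda\le1$, the contribution of this $s$ is at most
\[
\Ex\sum_\lambda\langle\mathbf 1_{D_\lambda},P^{j-s}Z_\lambda\rangle
\le\Ex\sum_\lambda\Bigl(2\pi(D_\lambda)+\|P^{j-s}\tilde Z_\lambda\|^2\Bigr).
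\]
By independence,
\[
\Ex\|P^{j-s}\tilde Z_\lambda\|^2=\sum_v\mathrm{Var}(Z_\lambda(v))\,\pi(v)P^{2(j-s)}(v,v).
\]
For each $v$, the variance is at most $1/\theta$, and it is nonzero for at most $2/\theta$ values of $\lambda$. By~\eqref{eq:return} and~\eqref{eq:mass}, the contribution is at most $12T\theta+2\rho^2/\theta^2$.

\medskip\noindent\textbf{Step 4: late visits.}
If $k<s\le4k$, then $X_s$ lies in the $4k$-projection of $X_0$ onto $C_{\lambda_0}$. Given the functions $Z_\lambda$, this is a set of at most $T$ vertices determined by $X_0$. By Cauchy--Schwarz and reversibility, $X_s$ lies in it with probability at most
\[
\Bigl(T\sum_{u,v}\pi(u)P^s(u,v)^2\Bigr)^{1/2}=\Bigl(T\sum_v\pi(v)P^{2s}(v,v)\Bigr)^{1/2}\le\sqrt T\rho .
\]
So this $s$ contributes at most $\sqrt T\rho/\theta\le\rho/\theta^2$.

There are at most $2k$ early and $3k$ late values of $s$. Hence
\[
\frac1{32k^2}\le24kT\theta+\frac{7k\rho}{\theta^2}=\frac1{64k^2}+\frac{7k\rho}{\theta^2}.
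\]
It follows that $1/\rho\le448k^3/\theta^2<3\cdot10^{11}k^{11}t^4<(12kt)^{12}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Choose $\delta>0$ with $14\sqrt{\kappa\delta}<\phi$. By Theorem~\ref{thm:structure}, for all large $k$ every subgraph of a graph in $\mathcal C$ has $\nabla_{4k}\le t$, where $t=\lceil e^{4\kappa\delta k}\rceil$. As $k\to\infty$, the quantity $7\sqrt{\ln(12kt)/k}$ tends to $14\sqrt{\kappa\delta}$. Take a large $k$ for which it is below $\phi$, and apply Lemma~\ref{lem:weighted} to get $R=4k$.
\end{proof}

This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:minor}.

\subsection{Graphs of Polynomial Local Treewidth}\label{sec:poly}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(2)]
Since $t=O(h(R(\epsilon/6)))$, it is enough to prove Lemma~\ref{lem:cut} for this class with $R=O(\phi^{-1}\log\phi^{-1})$. Put $R_j=2^jR$. Start with the connected components of the given subgraph, which are $R_J$-bounded for some $J$. For $j=J-1,\dots,0$, refine the partition by applying Theorem~\ref{thm:padded} with radius $R_j$ to the graph induced by each part. That graph has treewidth at most $h(R_{j+1})$. The final parts are $R$-bounded, and each edge is cut with probability
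\[
O\Bigl(\sum_{j\ge0}\frac{\log(h(R_{j+1})+1)}{R_j}\Bigr)=O\Bigl(\frac{\log R}{R}\Bigr).
\]
This is below $\phi$ for a suitable $R=O(\phi^{-1}\log\phi^{-1})$. Some outcome then has $\sum_Aw(\partial A)<2\phi\,w(E)=\phi\sum_A\vol(A)$, and one of its parts is the required set.
\end{proof}

\section{Conclusion}

Subexponential local treewidth suffices for Baker-type approximation schemes, including MAP estimation with nonnegative pairwise potentials, and no exponential rate suffices unless P = NP. We have not classified bounds $h$ that oscillate between these two regimes. The constant $\kappa$ given by our proof is very large, and its best value is open. So is the optimal dependence on $\epsilon$ for rates close to exponential.

\end{document}
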